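# A critical leverage for rank recovery in reduced rank regression with heteroscedastic Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the signal strength needed to recover the rank of $XB$ in the model $Y=XB+\varepsilon$, when the errors are independent Gaussian variables with unknown variances at most one. Suppose there are $r$ responses and the rank is at most $R\ge2$. Consider designs of rank $q\ge R$, with at least $2q$ rows and leverages at most $h$, where $1/2\le h\le\bar h<1$. For the worst such design, it is necessary and sufficient that the smallest nonzero singular value of $XB$ be at least of order

$$\Big(qr+\min\Big\{r^2,\frac{r}{(h_R-h)_+}\Big\}\Big)^{1/4},\qquad h_R=\frac{R}{2R-1},$$

with constants depending only on $R$ and $\bar h$. Thus, for $r\gg q$, the threshold moves from $(qr)^{1/4}$ to $r^{1/2}$ at the critical leverage $h_R$, where strong factors can hide a weak one from every procedure. Procedures that use only projected responses can require $\sqrt q+\sqrt r$, however small the leverages are. For each fixed nonzero design, the threshold has order either $r^{1/4}$ or $r^{1/2}$, and an algebraic criterion decides which.

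**MSC2020 subject classifications:** Primary 62H12, 62C20; secondary 62J05.

**Keywords and phrases:** Reduced rank regression, rank selection, heteroscedasticity, leverage, minimax lower bound.

## 1. Introduction

Consider $n$ observations of $r$ responses and $p$ predictors, related by

$$Y=XB+\varepsilon. \tag{1}$$

The design $X\in\mathbb R^{n\times p}$ is known and has rank $q\ge1$. The errors $\varepsilon_{ij}\sim N(0,\sigma_{ij}^2)$ are independent. Their variances are unknown apart from an upper bound, which we scale to one. The aim is to recover $r_0=\operatorname{rank}(XB)$, the number of factors that link the predictors to the responses.

Let $P$ be the orthogonal projection onto the column space of $X$. Its diagonal entries are the leverages, and we write

$$h(X)=\max_i P_{ii}.$$

### 1.1. Existing work

For identically distributed errors, Bunea et al. [3], Chen et al. [6] and Bing and Wegkamp [2] recover the rank when the smallest nonzero singular value of $XB$ exceeds a multiple of $\sqrt q+\sqrt r$. Kargin [12] calibrates rank tests by the Tracy–Widom law. Guo, Balakrishnan and Bian [9] allow a different variance for every entry, as in (1). They threshold the singular values of $Y$ after a random or principal components projection. When that projection retains the whole column space and the variances equal one, their Theorem 2.1 requires a signal of order $\sqrt{(q+r)\log(n+r)}$. We ask how far this requirement can be lowered.

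The smaller scale $(qr)^{1/4}$ is familiar from singular subspace estimation with equal variances [4]. For unequal variances, Zhang et al. [19] and Zhou and Chen [20] estimate the subspace of a signal of known rank. The guarantee in [20] reaches the analogous scale, up to logarithmic and rank factors, when the signal has leverages at most $c/r_0^2$. Strong factors are known to hide weak ones from particular algorithms [8, 20].

Two leverage thresholds occur in related problems. The value $1/2$ governs minimum trace factor analysis [18], and leverages below $1/2$ are the usual sufficient condition for variance estimators of Rao's MINQUE type [16, 11, 5]. Leave-one-out and jackknife methods need leverages below $1$ [13, 15].

### 1.2. Main contributions of this work

In the worst case over designs, methods based on projected responses can improve on [9] only by removing the logarithm. Using the residuals as well can give a polynomial improvement. Theorem 2.2 determines its size for the worst design with a given leverage bound, for fixed $R\ge2$ and leverages bounded away from one. The critical leverage is

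$$\tfrac23,\ \tfrac35,\ \tfrac47,\ \dots\qquad\text{for } R=2,3,4,\dots$$

The upper and lower bounds match without logarithmic factors, including near the critical value. They also give the dependence on the largest singular value of the signal. Theorem 2.5 classifies all fixed designs as $r$ grows.

To our knowledge, the critical value, the rate and the classification are new. The thresholding bound $\sqrt q+\sqrt r$ and the lower bound $(qr)^{1/4}$ follow from standard arguments, which we include for completeness.

### 1.3. Notation

The singular values of a matrix are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_0=\infty$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|x|$ is the Euclidean norm. For a subspace $S$, let $P_S$ be its orthogonal projection and $\Pi_S=\mathrm{Id}-P_S$. The coordinate subspace on an index set $I$ is $\mathbb R^I$. The numbers of positive and negative eigenvalues of $\Delta$ are $n_+(\Delta)$ and $n_-(\Delta)$.

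Throughout, $\Theta=XB$ and $M=\mathrm{Id}-P$. The column spaces of $X$ and $\Theta$ are $V$ and $L$. Positive constants $c,C$ are absolute unless their dependence is indicated, and may change between occurrences.

## 2. Rank recovery with unknown variances

**Definition 2.1.** Let $\mathcal C(R,\theta,\Lambda)$ consist of all parameters in (1) such that $\sigma_{ij}\le1$, $r_0\le R$, and all nonzero singular values of $\Theta$ lie in $[\theta,\Lambda]$. We allow $\Lambda=\infty$. The threshold $\theta^*(X,r,R,\Lambda)$ is the infimum of those $\theta>0$ for which some possibly randomized estimator satisfies $\mathbb P(\hat r\ne r_0)\le1/4$ throughout $\mathcal C(R,\theta,\Lambda)$.

### 2.1. Rank recovery from projected responses

With fixed tuning parameters and projection dimension at most $q$, the rank estimators of [9] depend on $Y$ only through $PY$. The following proposition covers every estimator with that property.

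**Proposition 2.1.** *For every design, thresholding the singular values of $PY$ has error probability at most $1/4$ on $\mathcal C(R,9(\sqrt q+\sqrt r),\infty)$.*

*Conversely, let $m\ge1$ and $X=\mathrm{Id}_q\otimes\mathbf 1_m$, so that $h(X)=1/m$. Every estimator that depends on $Y$ only through $PY$ has error probability greater than $1/4$ somewhere in $\mathcal C(1,c(\sqrt q+\sqrt r),\infty)$.*

The case $m=1$ shows that no estimator can improve on $\sqrt q+\sqrt r$ for all designs when leverage one is allowed.

### 2.2. The minimax signal strength

Our main result allows arbitrary estimators. We use the convention $r/0=\infty$.

**Theorem 2.2.** *Let $R\ge2$, $q\ge R$, $n\ge2q$, $r\ge1$, $1/2\le h\le\bar h<1$ and $(qr)^{1/4}\le\Lambda\le\infty$. Put $h_R=R/(2R-1)$ and*

$$\rho=\Big(qr+\min\Big\{r^2,\ \Lambda^2,\ \frac r{(h_R-h)_+}\Big\}\Big)^{1/4}. \tag{2}$$

*Then*

$$c_R\,\rho\ \le\ \sup_X\theta^*(X,r,R,\Lambda)\ \le\ C_{R,\bar h}\,\rho,$$

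*where the supremum is over designs with $n$ rows, rank $q$ and $h(X)\le h$.*

*Moreover, every design of rank $q\ge1$ satisfies $\theta^*\ge(qr)^{1/4}/2$ for all $R\ge1$ and $\Lambda\ge(qr)^{1/4}$.*

**Remark 1.** The last bound holds even with known, equal variances. Hence, for fixed $h<h_R$, unknown variances cost only a constant factor. For $h_R\le h\le\bar h$, the squared worst-case threshold has order $\sqrt{qr}+\min(r,\Lambda)$. Allowing stronger leading factors then makes the weakest one harder to find, whatever procedure is used.

### 2.3. Rank estimators that use the residuals

Three of the required upper bounds come from known variance corrections: those of [16], [13] and [15], respectively.

**Proposition 2.3.** *Let $A\ge1$ and $h(X)\le h<1$. In each case below, the number of eigenvalues of $\hat K$ exceeding $b^2$ equals $r_0$ with probability at least $1-C/A$.*

*(i) Suppose $q\le r$ and $h\le1/2$. Let $\hat D$ minimize $\|M(YY^T-\hat D)M\|_F$ over diagonal matrices, and set $\hat K=P(YY^T-\hat D)P$. Take $b=A(qr)^{1/4}$, and assume $\lambda_{r_0}(\Theta)\ge3b$.*

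*(ii) Suppose $q\le r$, $r_0\le R$ and $\lambda_1(\Theta)\le\Lambda<\infty$. Define $\hat K$ as in (i), but with $\hat D_{ii}=(YY^TM)_{ii}/M_{ii}$. Take $b=A\{(qr+R\Lambda^2)/(1-h)\}^{1/4}$, and assume $\lambda_{r_0}(\Theta)\ge3b$.*

*(iii) Suppose $q\ge r$. Set $\hat K=Y^TP^\circ Y$, where $P^\circ$ is $P$ with its diagonal replaced by zeros. Take $b=A(qr)^{1/4}$, and assume $\lambda_{r_0}(\Theta)\ge3b/(1-h)$.*

In particular, every design with $h(X)\le1/2$ has $\theta^*(X,r,R,\infty)\asymp(qr)^{1/4}$, with absolute constants and for every $R$.

Leverages between $1/2$ and $h_R$ need a different estimator, since the residuals may no longer determine the relevant variances. We first reduce the dimension.

Marcus, Spielman and Srivastava [14, Corollary 1.5] proved that vectors with $\sum u_iu_i^T=\mathrm{Id}$ and $|u_i|^2\le\delta$ can be partitioned into $k$ classes, each satisfying $\|\sum u_iu_i^T\|\le(k^{-1/2}+\delta^{1/2})^2$. Appending short vectors extends this to $\sum u_iu_i^T\preceq\mathrm{Id}$.

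Let $J_0=\{i:P_{ii}>1/16\}$. Apply this result, with $k=16$, to the remaining rows of an orthonormal basis matrix of $V$. We obtain classes $J_1,\dots,J_{16}$ such that $|Px|^2\le|x|^2/4$ for $x\in\mathbb R^{J_a}$, $a\ge1$. Let $\mathcal W_a$ be the projection of $V$ onto $\mathbb R^{J_a}$. Then

$$\mathcal W=\mathbb R^{J_0}\oplus\mathcal W_1\oplus\cdots\oplus\mathcal W_{16}$$

contains $V$ and has dimension at most $32q$. For this estimator, replace $Y$ by $P_{\mathcal W}Y$ and let all operators act on $\mathcal W$. Let $\mathcal D$ be the space of symmetric operators that preserve each $\mathcal W_a$ and each coordinate axis in $\mathbb R^{J_0}$.

**Definition 2.2.** Put $d=R-1$. A set $I\subset J_0$ of size $2d+1$ is *critical* if $\mathbb R^I$ has a subspace of dimension $d+1$ on which

$$|Mz|^2\le\frac{|z|^2}{10(d+1)(2d+1)}.$$

For a subspace $S$, let $\mathcal I(S)$ be the family of critical sets with $\sum_{i\in I}|P_Se_i|^2\ge1/2$.

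Fix $A\ge1$. Call $s\in\{0,\dots,d\}$ *feasible* if there are $\hat D\in\mathcal D$ and $S\subset V$, with $\dim S\le s$, such that

$$\|\Pi_S(YY^T-\hat D)\Pi_S\|\le A\sqrt{qr}, \tag{3}$$

and, for all $I\in\mathcal I(S)$ and all unit vectors $y\in\mathbb R^I\cap S^\perp$ and $z\in M\mathbb R^I$,

$$|y^T(YY^T-\hat D)z|\le A\sqrt r. \tag{4}$$

Let $\hat r$ be the smallest feasible value, or $R$ if there is none.

**Theorem 2.4.** *Suppose $R\ge2$, $r_0\le R$, $q\le r$ and $h(X)\le h\le h_R-1/r$. If*

$$\lambda_{r_0}(\Theta)\ge C_RA\Big(qr+\frac r{h_R-h}\Big)^{1/4},$$

*then $\mathbb P(\hat r\ne r_0)\le C_R/A$.*

### 2.4. Rank recovery for a fixed design

Theorem 2.2 concerns the worst design. The following condition determines the behavior of a given one.

**Definition 2.3.** A design is *$R$-confounded* if some diagonal matrix $\Delta$ satisfies

$$M\Delta M=0,\qquad n_-(\Delta)<R,\qquad\operatorname{rank}(\Delta M)<n_+(\Delta)\le R. \tag{5}$$

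**Theorem 2.5.** *Fix $X\ne0$ and $R\ge1$. With constants depending only on $X$ and $R$,*

$$\theta^*(X,r,R,\infty)\asymp\begin{cases}r^{1/2}&\text{if $X$ is $R$-confounded},\\ r^{1/4}&\text{otherwise.}\end{cases}$$

**Remark 2.** Condition (5) explains the value $h_R$. Let $I$ be the support of $\Delta$ and $\nu=\operatorname{rank}(\Delta M)$, so that $\nu\le R-1$. The identity $M\Delta M=0$ forces $n_-(\Delta)\ge\nu$, whence $|I|\ge2\nu+1$. Since $\sum_{i\in I}M_{ii}\le\nu$, some leverage is at least $(\nu+1)/(2\nu+1)\ge h_R$. The count $2\nu+1$ also occurs in the Anderson–Rubin condition for identifying a factor model [1].

## 3. Illustrative example

Take three observations whose means sum to zero, such as the three differences around a triangle of paired comparisons. Every leverage equals $2/3$. Let

$$s=\frac{(1,1,-2)^T}{\sqrt6},\qquad u=\frac{(1,-1,0)^T}{\sqrt2},\qquad v=\frac{(1,1,1)^T}{\sqrt3}.$$

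Then $s,u$ span $V$, and $\Delta=\operatorname{diag}(1,1,-2)$ satisfies $\Delta u=u$ and $\Delta v=\sqrt2\,s$.

Compare two models, both with a Gaussian factor of variance $T^2$ along $s$. The first has no other factor, and its error covariance is $\frac12\mathrm{Id}+\frac18\Delta$. The second has error covariance $\frac12\mathrm{Id}$ and a further factor of variance $1/8$ along $u$.

In both models, the coordinates along $u$ and $v$ have covariance $\operatorname{diag}(5/8,1/2)$. All differences involve the coordinate along $s$, and they become undetectable when $T^2\gg r$. Ranks one and two are then indistinguishable, although the second factor has strength of order $\sqrt r$. If the leverages were at most any fixed number below $2/3$, strength of order $r^{1/4}$ would suffice.

## 4. Discussion

The construction that locates the critical leverage uses variances that depend only on the observation and lie in $[1/4,1]$. The transition therefore occurs under ordinary bounded heteroscedasticity.

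We have not optimized the dependence of the constants on $R$, or determined the uniform rate as $h\to1$. The estimators in Proposition 2.3 require only linear algebra. The estimator in Theorem 2.4 involves a nonconvex search, and we make no claim about its computational efficiency. All the estimators use the known upper bound on the variances.

## Appendix A: Some useful lemmas

Put $K=\Theta\Theta^T$, $D=\mathbb E\varepsilon\varepsilon^T$ and $Z=\varepsilon\varepsilon^T-D$. Let $G$ be $\varepsilon$ multiplied on the right by the projection onto the row space of $\Theta$. Then $D$ is diagonal, and

$$YY^T=K+\Theta G^T+G\Theta^T+D+Z. \tag{6}$$

**Lemma 1.** *Let $\mathcal U\subset\mathbb R^n$ and $\mathcal U'\subset\mathbb R^r$ be fixed subspaces of dimensions $m$ and $m'$. Let $F$ be a fixed $n\times n$ matrix, and let $H$ be a fixed symmetric matrix with zero diagonal. Then*

$$\mathbb E\|P_{\mathcal U}\varepsilon P_{\mathcal U'}\|\le\sqrt m+\sqrt{m'},\qquad \mathbb E\|P_{\mathcal U}ZP_{\mathcal U}\|\le C(\sqrt{mr}+m),$$

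$$\mathbb E\|\varepsilon^TH\varepsilon\|\le C(\sqrt r\|H\|_F+r\|H\|),\qquad \mathbb E\langle F,Z\rangle^2\le2r\|F\|_F^2.$$

*Proof.* For the first bound, add independent noise to make all variances one. Then apply Jensen's inequality and the bound $\sqrt m+\sqrt{m'}$ for the expected norm of a standard Gaussian matrix [7].

For standard Gaussian $g$ and $x>0$, the Hanson–Wright inequality [17] gives

$$|g^TQg-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt x+\|Q\|x)$$

with probability at least $1-2e^{-x}$. For a unit vector $u$, it applies to $u^TZu$ with norms at most $\sqrt r$ and $1$. For a unit vector $v$, it applies to the centered variable $v^T\varepsilon^TH\varepsilon v$ with norms at most $\|H\|_F$ and $\|H\|$. Union bounds over $1/4$-nets of sizes at most $9^m$ and $9^r$, followed by integration, give the next two bounds.

Finally, each independent column contributes variance at most $2\|F\|_F^2$ to $\langle F,Z\rangle$. □

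**Lemma 2.** *Let $S\subset V$, $T\ge1$, $a>0$ and $r\ge100R$. For $k=0,1$, suppose that $K_k\succeq T^2P_S$ has range in $V$ and nonzero eigenvalues in $[a^2,T^2]$. Suppose the two ranks are different and at most $R$. Let $D_0,D_1$ be diagonal with entries in $[1/4,1]$, and put $\Gamma=K_1+D_1-K_0-D_0$. If*

$$r\big(\|\Pi_S\Gamma\Pi_S\|_F^2+\|\Gamma\|_F^2/T^2\big)\le1/400, \tag{7}$$

*then $\theta^*(X,r,R,\Lambda)\ge a\sqrt r/2$ for every $\Lambda\ge2T\sqrt r$.*

*Proof.* Under hypothesis $k$, draw $\Theta=K_k^{1/2}\Xi$ with $\Xi$ standard Gaussian, and give each error column covariance $D_k$.

For $m\le r$, the singular values of a standard Gaussian $m\times r$ matrix lie within $\sqrt m+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ [7]. Take $x=0.4\sqrt r$. Each prior then assigns probability at least $0.9$ to $\mathcal C(R,a\sqrt r/2,\Lambda)$.

Marginally, the columns of $Y$ are independent $N(0,\Omega_k)$ vectors, where

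$$\Omega_k=K_k+D_k\succeq\Omega:=\tfrac14\mathrm{Id}+T^2P_S.$$

The sum of the two Kullback–Leibler divergences is

$$\frac r2\operatorname{tr}(\Omega_0^{-1}\Gamma\Omega_1^{-1}\Gamma)\le\frac r2\|\Omega^{-1/2}\Gamma\Omega^{-1/2}\|_F^2\le\frac r2\Big(16\|\Pi_S\Gamma\Pi_S\|_F^2+\frac{4\|\Gamma\|_F^2}{T^2}\Big)\le\frac1{50}.$$

By Pinsker's inequality, the total variation distance is at most $0.1$. The two mixture error probabilities of any rank estimator therefore sum to at least $0.9$. Error at most $1/4$ throughout the class would make this sum at most $0.7$. □

The remaining lemmas are deterministic, and $d\ge1$. Lemmas 3 and 4 hold in any Euclidean space containing $V$. The first shows that an error in at most $2d$ variances cannot hide a factor, however large the error is.

**Lemma 3.** *Let $S\subset V$, and let $K\succeq0$ have range in $V$. Suppose $\Delta_0=\sum_{k=1}^m\delta_kf_kf_k^T$, where $m\le2d$, the $f_k$ are orthonormal, and $|Pf_k|^2\le(d+1)/(2d+1)$. If $\tau>0$ and $\|\Pi_S(K-\Delta_0)\Pi_S\|\le\tau$, then $\|\Pi_SK\Pi_S\|\le C_d\tau$.*

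*Proof.* We may assume $\ell=\|\Pi_SK\Pi_S\|>0$. Let $u\in V\cap S^\perp$ be a corresponding unit eigenvector. Since $M\Pi_S=M$ and $MK=0$,

$$u^T\Delta_0u\ge\ell-\tau,\qquad|M\Delta_0u|\le\tau,\qquad\|M\Delta_0M\|\le\tau. \tag{8}$$

Put $w=4d(2d+1)\tau$ and $\phi(x)=x^2/(x^2+w^2)$. For symmetric $\Delta$, define

$$\Phi(\Delta)=\operatorname{tr}\{(P-M)\phi(\Delta)\}.$$

The assumption on the eigenvectors gives

$$\Phi(\Delta_0)=\sum_k(2|Pf_k|^2-1)\phi(\delta_k)\le\frac{2d}{2d+1}.$$

With respect to $V\oplus V^\perp$, write

$$\Delta_1=\Delta_0-M\Delta_0M=\begin{pmatrix}H&W\\W^T&0\end{pmatrix}.$$

Since $\phi(x)=1-w\operatorname{Im}(x-\mathrm iw)^{-1}$, the resolvent identity yields

$$|\Phi(\Delta_1)-\Phi(\Delta_0)|\le\frac{\|M\Delta_0M\|_*}{w}\le\frac{2d\tau}{w}=\frac1{4d+2}.$$

Thus $\Phi(\Delta_1)\le(4d+1)/(4d+2)$.

We now evaluate $\Phi(\Delta_1)$ using $\phi(x)=\operatorname{Re}\{x/(x-\mathrm iw)\}$. The resolvent commutes with $\Delta_1$, so inside the trace we may replace $(P-M)\Delta_1$ by its symmetric part, $\operatorname{diag}(H,0)$. By the Schur complement formula, the upper left block of $(\Delta_1-\mathrm iw)^{-1}$ is $(H-\mathrm iQ)^{-1}$, where $Q=w\,\mathrm{Id}+WW^T/w$. Consequently,

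$$\Phi(\Delta_1)=\operatorname{Re}\operatorname{tr}\{H(H-\mathrm iQ)^{-1}\}=\sum_k\frac{\alpha_k^2}{1+\alpha_k^2},$$

where the $\alpha_k$ are the eigenvalues of $Q^{-1/2}HQ^{-1/2}$. Hence every $\alpha_k^2\le4d+1$. Together with (8), this gives

$$\ell-\tau\le u^THu\le\sqrt{4d+1}\,u^TQu\le\sqrt{4d+1}\,(w+\tau^2/w).\qquad\square$$

**Lemma 4.** *Let $\mathcal F$ be spanned by $m>d$ orthonormal eigenvectors of a symmetric $\Delta$, with eigenvalues of absolute value at least $t>0$. Let $\dim S\le d$. Suppose an orthogonal projection $M'$ satisfies $|M'\Delta y|\le\tau|y|$ on $\mathcal F\cap S^\perp$. Then $\mathcal F$ has a subspace of dimension $m-d$ on which $|M'z|\le(\tau/t)|z|$, and*

$$\operatorname{tr}(P_{\mathcal F}M')\le d+(m-d)\tau^2/t^2.$$

*Proof.* On $\mathcal F$ we have $|\Delta y|\ge t|y|$. So $\Delta(\mathcal F\cap S^\perp)$ has dimension at least $m-d$, and the first inequality holds on it. Compute the trace in an orthonormal basis of $\mathcal F$ whose first $m-d$ vectors lie in this subspace. □

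**Lemma 5.** *If $h(X)\le(d+1)/(2d+1)$, distinct critical sets are disjoint. In particular, $|\mathcal I(S)|\le2\dim S$.*

*Proof.* Put $\beta=1/\{10(2d+1)\}$, and let $I$ be critical. The eigenvalues of the submatrix $M_{II}$ lie in $[0,1]$, and the smallest $d+1$ sum to at most $\beta$. Since every $M_{ii}\ge d/(2d+1)$,

$$d\le\operatorname{tr}M_{II}\le d+\beta. \tag{9}$$

The largest $d$ eigenvalues therefore sum to at least $d-\beta$.

For an index set $J$, define

$$\psi(J)=\sum_{i\in J,\,k\notin J}M_{ik}^2=\operatorname{tr}(M_{JJ}-M_{JJ}^2).$$

The eigenvalue bounds give $\psi(I)\le2\beta$. If $I'$ is also critical and $J=I\cap I'$, then $\psi(J)\le\psi(I)+\psi(I')\le4\beta$.

Since $\min(x,1-x)\le2x(1-x)$ on $[0,1]$, the trace of $M_{JJ}$ is within $8\beta$ of an integer. By (9) and the lower bound on each $M_{ii}$, it is also within $\beta$ of $d|J|/(2d+1)$. As $9\beta<1/(2d+1)$, the latter number is an integer. Since $d$ and $2d+1$ are coprime, $|J|$ is $0$ or $2d+1$. The last assertion follows from $\operatorname{tr}P_S=\dim S$. □

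## Appendix B: Proofs of the main results

### B.1. Proof of Proposition 2.1

By Lemma 1 and Markov's inequality, $\|P\varepsilon\|\le4(\sqrt q+\sqrt r)$ with probability at least $3/4$. Weyl's inequality shows that thresholding at this level then returns $r_0$.

For the converse, put $U=X/\sqrt m$, so that observing $PY$ is equivalent to observing $U^TY$. Taking variances constant within each group of $m$ rows, we can give the independent entries of $U^T\varepsilon$ any variances in $[0,1]$.

If $\Theta=0$ and all variances equal one, $U^TY$ is standard Gaussian. It has the same law if $U^T\Theta=e_1\zeta^T/\sqrt2$, with $\zeta$ standard Gaussian, and the variances in its first row are halved. The same construction works for the first column. Using the longer of the two gives a rank one signal of strength at least $c(\sqrt q+\sqrt r)$ with probability at least $0.9$.

The two mixture error probabilities sum to at least one. Error at most $1/4$ throughout the class would make this sum at most $0.6$. □

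### B.2. Proof of Theorem 2.2

*Upper bound.* If $q\ge r$, use Proposition 2.3(iii). If $q\le r$, use Proposition 2.1, Proposition 2.3(ii) or Theorem 2.4, according as the first, second or third term attains the minimum in (2). In the third case $h\le h_R-1/r$, as required. In each use, take $A$ to be a sufficiently large constant.

*Lower bound for every design.* Let $U$ be an orthonormal basis matrix of $V$, and let all variances equal one. Compare $\Theta=0$ with $\Theta=\theta U\xi\zeta^T/\sqrt{qr}$, where $\xi$ and $\zeta$ have independent uniform signs and $\theta=(qr)^{1/4}/2$.

The even moments of a normalized sum of signs are at most the Gaussian moments. Thus, for an independent copy $\Theta'$ and independent standard normal $g,g'$,

$$1+\chi^2=\mathbb Ee^{\langle\Theta,\Theta'\rangle}\le\mathbb Ee^{gg'/4}=(15/16)^{-1/2}.$$

The total variation distance is below $0.1$, which proves $\theta^*\ge(qr)^{1/4}/2$.

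*The extremal design.* Replacing $h$ by $\min(h,h_R)$ leaves (2) unchanged, so assume $h\le h_R$. Put $d=R-1$ and

$$\eta=(2d+1)(h_R-h)=d+1-(2d+1)h\in[0,1/2].$$

Let $e=\mathbf 1_{d+1}/\sqrt{d+1}$, and let $O\in\mathbb R^{(d+1)\times d}$ have orthonormal columns spanning $e^\perp$. In $\mathbb R^{d+1}\oplus\mathbb R^d\oplus\mathbb R$, define

$$F=\begin{pmatrix}\sqrt{1-h}\,O\\\sqrt h\,\mathrm{Id}_d\\0\end{pmatrix},\quad N=\begin{pmatrix}\sqrt h\,O\\-\sqrt{1-h}\,\mathrm{Id}_d\\0\end{pmatrix},\quad u=\begin{pmatrix}\sqrt{1-\eta}\,e\\0\\\sqrt\eta\end{pmatrix},\quad u_0=\begin{pmatrix}e\\0\\0\end{pmatrix}.$$

The design $(F,u)$ has $R$ orthonormal columns. Its leverages in the three blocks are

$$\frac{(1-h)d+1-\eta}{d+1}=h,\qquad h,\qquad\eta\le h.$$

Append $q-R$ columns, each the indicator of two new rows, and then $n-2q$ zero rows. The resulting design has rank $q$ and maximal leverage $h$. Extend all vectors and matrices by zeros.

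Let $S$ be the column space of $F$, and set

$$\Delta=\operatorname{diag}\Big(\mathrm{Id}_{d+1},\ -\frac h{1-h}\mathrm{Id}_d,\ 0\Big).$$

We have $\Delta N=\sqrt{h/(1-h)}\,F$ and $\Delta u_0=u_0$. The columns of $F,N,u_0$ form an orthonormal basis of the first $2d+1$ coordinates. Hence

$$\Pi_S\Delta\Pi_S=u_0u_0^T. \tag{10}$$

Also $\|\Delta\|\le2$, because $h\le2/3$.

*The two hypotheses.* Let $\omega$ be the minimum in (2). If $\omega\le100Rr$, the bound $(qr)^{1/4}/2$ suffices. Otherwise $r\ge\omega/r>100R$. Set

$$T=\tfrac12\sqrt{\omega/r},\qquad\alpha=\frac{\sqrt\omega}{140\,r\sqrt R},$$

and take

$$K_0=T^2P_S,\quad D_0=\tfrac12\mathrm{Id}+\alpha\Delta,\qquad K_1=T^2P_S+\alpha uu^T,\quad D_1=\tfrac12\mathrm{Id}.$$

Here $T\ge1$ and $\alpha\le1/8$, so the variances are admissible in Lemma 2. The ranks are $R-1$ and $R$, and $\Gamma=\alpha(uu^T-\Delta)$. By (10),

$$\|\Pi_S\Gamma\Pi_S\|_F^2=2\eta\alpha^2,\qquad\|\Gamma\|_F^2\le10R\alpha^2.$$

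Since $\eta\le2Rr/\omega$, the left side of (7) is at most $44/140^2<1/400$. Moreover $2T\sqrt r=\sqrt\omega\le\Lambda$. Lemma 2 gives

$$\theta^*\ge\sqrt{\alpha r}/2=c_R\,\omega^{1/4}.$$

Combining the two lower bounds completes the proof. □

### B.3. Proof of Proposition 2.3

For a unit vector $v$, put $x=|\Theta^Tv|$ in cases (i) and (ii), and $x=|\Theta v|$ in case (iii). Let $\kappa=1$ in the first two cases and $\kappa=1-h$ in the third. It suffices to show that, with the stated probability, every $v$ satisfies

$$v^T\hat Kv\ge\kappa x^2-2bx-b^2,\qquad\text{and}\qquad v^T\hat Kv\le b^2\ \text{ if }x=0. \tag{11}$$

Indeed, the lower bound is at least $2b^2$ when $x\ge3b/\kappa$. The Courant–Fischer theorem then gives exactly $r_0$ eigenvalues above $b^2$.

In cases (i) and (ii), write $\Delta=\hat D-D$. By (6), condition (11) holds if $\|PG\|\le b$ and $\|PZP\|+\|P\Delta P\|\le b^2$. Lemma 1 gives $\mathbb E\|PG\|\le2\sqrt q$ and $\mathbb E\|PZP\|\le C\sqrt{qr}$. By Markov's inequality, it remains to bound $\mathbb E\|P\Delta P\|$.

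*(i)* Every diagonal $H$ satisfies

$$\|MHM\|_F^2=\|PHP\|_F^2+\sum_i(1-2P_{ii})H_{ii}^2. \tag{12}$$

Thus $\mathcal T(MHM)=PHP$ is a well-defined contraction on $\mathcal M=\{MHM:H\text{ diagonal}\}$.

Restricting $H$ to the indices with $P_{ii}\le1/4$ gives a subspace of $\mathcal M$ of codimension at most $4q$. On it, (12) gives $\|H\|_F^2\le2\|MHM\|_F^2$. The squared Hilbert–Schmidt norm of $\mathcal T$ is therefore at most

$$4q+2\sum_{P_{ii}\le1/4}P_{ii}^2\le9q/2.$$

By the definition of $\hat D$, the matrix $M\Delta M$ is the orthogonal projection of $Z$ onto $\mathcal M$. Expand it in the right singular vectors of $\mathcal T$ and apply the last bound of Lemma 1. This gives $\mathbb E\|P\Delta P\|_F^2\le9qr$.

*(ii)* Here

$$M_{ii}\Delta_{ii}=e_i^T\Theta\varepsilon^TMe_i+e_i^TZMe_i.$$

The two terms are centered and uncorrelated, so $\mathbb E\Delta_{ii}^2\le(|\Theta^Te_i|^2+2r)/M_{ii}$. Hence

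$$\mathbb E\|P\Delta P\|^2\le\sum_iP_{ii}\,\mathbb E\Delta_{ii}^2\le\frac{R\Lambda^2+2qr}{1-h}.$$

*(iii)* We have $\|P^\circ\|\le1$, $\|P^\circ\|_F^2\le q$, and $y^TP^\circ y\ge(1-h)|y|^2$ for $y\in V$. Thus (11) holds if $\|P_{\mathcal U}\varepsilon\|\le b$, where $\mathcal U=P^\circ L$, and $\|\varepsilon^TP^\circ\varepsilon\|\le b^2$. By Lemma 1, the expectations of these norms are at most $2\sqrt r$ and $C\sqrt{qr}$. Markov's inequality finishes the proof. □

### B.4. Proof of Theorem 2.4

We work on $\mathcal W$, so $\varepsilon$ is replaced by $P_{\mathcal W}\varepsilon$ in (6). Then $D\in\mathcal D$. Put $\eta=(2d+1)(h_R-h)$, so that $\eta\ge1/r$.

For $I\in\mathcal I(L)$, let $Q_I$ project onto $\mathbb R^I+M\mathbb R^I$. By Lemma 5, there are at most $2R$ such spaces. They are deterministic and have dimension at most $4d+2$. By Lemma 1, with probability at least $1-C_R/A$,

$$\|Z\|\le A\sqrt{qr},\qquad\|G\|\le A\sqrt q,\qquad\|Q_IZQ_I\|\le A\sqrt r,\qquad\|Q_IG\|\le A \tag{13}$$

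for all $I\in\mathcal I(L)$. Assume (13). If $r_0\le d$, the pair $(S,\hat D)=(L,D)$ satisfies (3) and (4). Thus $\hat r\le r_0$ in all cases.

Suppose that some $s<r_0$ is feasible, through $(S,\hat D)$. Write

$$\Delta=\hat D-D,\qquad\ell=\|\Pi_SK\Pi_S\|\ge\lambda_{r_0}(\Theta)^2.$$

By (3), (6) and (13),

$$\|\Pi_S(K-\Delta)\Pi_S\|\le\tau:=2A\sqrt q\,(\sqrt r+\sqrt\ell). \tag{14}$$

Order the eigenvalues of $\Delta$ so that $|\delta_1|\ge|\delta_2|\ge\cdots$, with $\delta_k=0$ for $k>\dim\mathcal W$. Choose orthonormal eigenvectors $f_k$, each of which is a coordinate vector in $\mathbb R^{J_0}$ or belongs to some $\mathcal W_a$. All satisfy $|Mf_k|^2\ge d/(2d+1)$. Those of the second kind satisfy $|Mf_k|^2\ge3/4$.

Put $t=|\delta_{2d+1}|$. Applying Lemma 3 to the first $2d$ spectral terms of $\Delta$ gives

$$\ell\le C_R(\tau+t). \tag{15}$$

It remains to bound $t$. In the next three steps, assume $t>C_1\tau$, where $C_1$ is sufficiently large in terms of $R$.

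*Step 1: the largest errors occupy a critical set.* By (14), Lemma 4 applies with $M'=M$ and with $M'=\Pi_{S+L}$, because both satisfy $M'\Pi_S=M'$ and $M'K=0$.

Take $M'=M$ and the first $2d+2$ eigenvectors. Since $(2d+2)d/(2d+1)\ge d+1/3$, the trace bound gives

$$|\delta_{2d+2}|\le\sqrt{3(d+2)}\,\tau. \tag{16}$$

This also holds trivially when $\delta_{2d+2}=0$.

Next take the first $2d+1$ eigenvectors. The trace bound and the lower bound on each term give

$$|Mf_k|^2\le\frac d{2d+1}+\frac{d+1}{C_1^2}<\frac34,\qquad k\le2d+1.$$

These eigenvectors are therefore coordinate vectors. They span $\mathbb R^I$ for some $I\subset J_0$, and the first conclusion of Lemma 4 shows that $I$ is critical.

*Step 2: this set belongs to both $\mathcal I(L)$ and $\mathcal I(S)$.* Apply Lemma 4 on $\mathbb R^I$ with $M'=\Pi_{S+L}$. The resulting subspace has dimension $d+1$. It contains a unit vector $z$ orthogonal to $(S+L)\cap L^\perp$, since that space has dimension at most $d$. Then

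$$|P_Lz|^2=|P_{S+L}z|^2\ge1-C_1^{-2}\ge1/2,$$

so $I\in\mathcal I(L)$.

Now take $i\in I$ and $v=Me_i/|Me_i|$. Since $v_i^2=M_{ii}\ge1/3$, the vector $z'=P_{\mathbb R^I}\Delta v$ has $|z'|\ge t/\sqrt3$. As $\Pi_Sv=v$ and $Kv=0$, (14) and (16) give

$$|\Pi_Sz'|\le|\Pi_S\Delta v|+|\delta_{2d+2}|\le\big(1+\sqrt{3(d+2)}\big)\tau.$$

For large $C_1$, it follows that $|P_Sz'|^2\ge|z'|^2/2$. Thus $I\in\mathcal I(S)$.

*Step 3: the local constraint.* By Step 2, both (4) and (13) apply to $I$. For unit vectors $y\in\mathbb R^I\cap S^\perp$ and $z\in M\mathbb R^I$,

$$y^T(YY^T-\hat D)z=y^T\Theta G^Tz+y^TZz-y^T\Delta z.$$

Since $|\Theta^Ty|\le\sqrt\ell$, we obtain

$$|y^T\Delta z|\le\tau_1:=2A(\sqrt r+\sqrt\ell).$$

The vector $M\Delta y$ belongs to $M\mathbb R^I$, so $|M\Delta y|\le\tau_1$. One more application of Lemma 4 gives

$$d+\eta=(2d+1)(1-h)\le\operatorname{tr}M_{II}\le d+(d+1)\tau_1^2/t^2.$$

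*Conclusion.* In all cases, $t\le C_1\tau+\tau_1\sqrt{(d+1)/\eta}$. Put $\bar q=q+1/\eta$, so that $\bar q\le2r$. Then (15) becomes

$$\ell\le C_RA\sqrt{\bar q}\,(\sqrt r+\sqrt\ell),$$

which implies $\ell\le C_RA^2\sqrt{\bar qr}$. This contradicts the signal assumption when its constant is large enough. Hence $\hat r=r_0$ on the event (13). □

### B.5. Proof of Theorem 2.5

Constants in this proof depend on $X$ and $R$. We already know that $cr^{1/4}\le\theta^*\le Cr^{1/2}$, so we may assume $r\ge100R$.

*Confounded designs.* Choose $\Delta$ satisfying (5), scaled so that $\|\Delta\|\le1/4$. Let $S$ be the column space of $\Delta M$. It lies in $V$ and has dimension $\nu=\operatorname{rank}(\Delta M)$.

Modulo $\ker\Delta$, the space $V^\perp$ is a totally isotropic subspace of dimension $\nu$ for the quadratic form $\Delta$. Its orthogonal complement for this form is $S^\perp$. Splitting off $\nu$ hyperbolic planes shows that the form on $S^\perp$ has $n_+-\nu$ positive and $n_--\nu$ negative directions. Write its positive and negative parts as

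$$\Pi_S\Delta\Pi_S=K_+-K_-.$$

Their ranges lie in $V\cap S^\perp$, because $\Pi_S\Delta M=0$.

If $n_+\ne n_-$, put $H=0$. Otherwise, let $H$ project onto a line in the range of $K_-$, which is nonzero by (5). Take

$$K_0=T^2P_S+K_-+H,\qquad D_0=\tfrac12\mathrm{Id}+\Delta,$$

$$K_1=T^2P_S+K_++H,\qquad D_1=\tfrac12\mathrm{Id}.$$

The ranks are $n_-$ and $n_+$ in the first case, and $n_-$ and $n_-+1$ in the second. They are different and at most $R$. The nonzero eigenvalues are bounded below independently of $T\ge1$. The matrix $\Gamma$ does not depend on $T$, and $\Pi_S\Gamma\Pi_S=0$. Thus Lemma 2 applies for sufficiently large $T$ and gives $\theta^*\ge c\sqrt r$.

*Other designs.* Call $s<R$ feasible if there are a diagonal $\hat D$ and $S\subset V$, with $\dim S\le s$, such that

$$\|\Pi_S(YY^T-\hat D)\Pi_S\|\le A\sqrt r,\qquad YY^T-\hat D\succeq-2A\sqrt r\,\mathrm{Id}.$$

Select the smallest feasible value, or $R$ if there is none.

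For a large constant $A$, Lemma 1 gives $\|Z\|\le A\sqrt r$ and $\|G\|^2\le A$ with probability at least $3/4$. On this event, $(L,D)$ satisfies both constraints, since

$$YY^T-D=(\Theta+G)(\Theta+G)^T-GG^T+Z.$$

So the selected rank is at most $r_0$.

Suppose that some $s<r_0$ is feasible. Put $\Delta=\hat D-D$, $\ell=\|\Pi_SK\Pi_S\|$ and $\tau=3A\sqrt r+2\sqrt{A\ell}$. The first constraint gives $\|\Pi_S(K-\Delta)\Pi_S\|\le\tau$. Hence $\|M\Delta M\|\le\tau$, and $\Delta\succeq-\tau\,\mathrm{Id}$ as a form on $S^\perp$. The second gives $\Delta\preceq\tau\,\mathrm{Id}$ on $L^\perp$. Consequently, fewer than $R$ diagonal entries of $\Delta$ are below $-\tau$, and at most $R$ exceed $\tau$.

Consider the following linear system for a diagonal matrix $\Delta_0$:

$$M\Delta_0M=0,\qquad(\Delta_0)_{ii}\le0\ \text{ if }\Delta_{ii}\le\tau,\qquad(\Delta_0)_{ii}\ge0\ \text{ if }\Delta_{ii}\ge-\tau.$$

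It has the solution zero. Hoffman's theorem [10] bounds the distance to the solution set of a consistent finite linear system by a constant, depending only on the system, times the largest violation. Only finitely many systems arise here. There is therefore a solution with $\|\Delta-\Delta_0\|\le C\tau$.

This solution has $n_-(\Delta_0)<R$ and $n_+(\Delta_0)\le R$. Let $I_+$ index its positive entries. Since $X$ is not $R$-confounded, $|I_+|\le\operatorname{rank}(\Delta_0M)$.

If $v\in V^\perp$ vanishes on $I_+$, then $v^T\Delta_0v=0$ forces $\Delta_0v=0$. The restriction map $V^\perp\to\mathbb R^{I_+}$ thus has rank at least $\operatorname{rank}(\Delta_0M)$, and so it is onto.

Let $u$ be a leading unit eigenvector of $\Pi_SK\Pi_S$. Choose $v\in V^\perp$ that agrees with $u$ on $I_+$ and has $|v|\le C$. As in (8), $u^T\Delta_0u\ge\ell-C\tau$ and $|M\Delta_0u|\le C\tau$. Therefore

$$0\ge(u-v)^T\Delta_0(u-v)=u^T\Delta_0u-2v^T\Delta_0u\ge\ell-C\tau.$$

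It follows that $\lambda_{r_0}(\Theta)^2\le\ell\le C\sqrt r$. The estimator is thus correct on the stated event whenever $\lambda_{r_0}(\Theta)$ exceeds a sufficiently large multiple of $r^{1/4}$. □
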